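# Semi-Supervised Estimation of Two-Sample Functionals without Covariate Overlap via Single-Index Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised estimators of two-sample comparisons, such as the Mann–Whitney probability, usually require the labelled covariates to cover the target population. We show that a pairwise single-index model with an unknown link can replace this requirement, even when the target scores lie at an arbitrary fixed distance from all labelled scores. The comparison function is bounded and monotone in each outcome, and the model is assumed on a sufficiently large convex covariate domain. We construct a confidence interval with finite-sample coverage for every link of prescribed bounded variation, including every monotone link. The remaining results assume regular, compactly supported covariate laws and a nondegenerate index. The interval shrinks to a point if the conditional outcome law in one labelled arm satisfies Beurling's quasianalyticity condition. This condition is sharp for identifying the Mann–Whitney probability. With Gaussian noise, the length is at most $n^{-1/2}\exp\{(c+o(1))\log n/\log\log n\}$ for an explicit $c$. For the Mann–Whitney probability in normal linear models on bounded domains, no valid interval has a smaller $c$. Finally, given an asymptotically linear estimate of the index, an explicit estimator is root-$n$ asymptotically linear when both labelled outcome laws are sufficiently analytic functions of their scores. This covers Gaussian noise at every fixed extrapolation distance.

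**Keywords:** semi-supervised inference; covariate shift; extrapolation; single-index model; quasianalyticity

**MSC 2020:** 62G15, 62G20, 62G08.

## 1 Introduction

### 1.1 Motivation and Transported Comparison

Outcomes are often measured in a narrow study population, while covariates are recorded for the broader population of interest. A trial may exclude the oldest patients, for example, although a registry lists them. One then wants a comparison such as $P(Y_2>Y_1)$ at covariate values where no outcome has been seen.

Xu and Tan (2026) estimate such comparisons within groups. They assume that the conditional comparison is an unknown function $m$ of a score $\beta_1^\top x_1+\beta_2^\top x_2$, and that labelled and unlabelled covariates have the same law. They leave external unlabelled samples as an open direction and suggest transport or reweighting methods.

Reweighting cannot reach a region without labelled units, and an unknown link seems to offer no help there. In ordinary regression with an increasing link bounded by one, data with scores up to $b$ leave $m(s)$, for $s>b$, anywhere in $[m(b),1]$. This paper shows that pairwise models behave differently. The labelled outcomes can determine the link far outside the labelled range, and the data can certify how accurately they do so.

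### 1.2 Related Literature

Semi-supervised theory for pairwise functionals under a common covariate law is developed by Tan, Zhang and Zhou (2025), Kim et al. (2025) and Xu and Tan (2026). With a known link, the conditional model is a probabilistic index model (Thas et al., 2012). Li et al. (2023) and the recent preprint arXiv:2612.19622 transport pairwise functionals by weighting and doubly robust estimation. Such weights exist only under overlap, and weak overlap can already destroy root-$n$ estimation (Khan and Tamer, 2010).

Work beyond overlap imposes structure on the unobserved region. Pfister and Bühlmann (2024) bound derivatives outside the support by those inside it. The preprint arXiv:2612.45279 studies minimax extrapolation of average treatment effects under a model for the conditional effect. The closest idea is due to Shen and Meinshausen (2023), who show that noise entering before a monotone transformation permits extrapolation. They specify a generative model for the outcome. Our coverage theorem restricts only the conditional mean of one pairwise comparison, and we obtain an identification threshold, matching length bounds and a root-$n$ expansion.

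Polynomial extrapolation of a function known to be analytic is well understood (Demanet and Townsend, 2019; Batenkov, Demanet and Mhaskar, 2019). Our problem differs in two ways. Analyticity is not assumed for coverage, although valid nonparametric intervals usually cannot exploit unknown smoothness (Low, 1997). Our point estimator also avoids the diverging noise amplification of ordinary extrapolation. It uses the smoothing effect of pair averages, which Frees (1994) exploited for density estimation.

### 1.3 Methodological Challenges and Approach

Fix a treatment covariate $x_2$, however remote, and let the control covariate vary over its labelled support. The conditional comparison then traces out a stretch of the link. This stretch is a mixture of curves that the labelled controls reveal, and only the mixing law depends on $x_2$. Regularity seen in the labelled controls therefore passes to every stretch of the link. Overlapping stretches carry information from the labelled scores to the target scores. Our interval retains exactly those links that pass empirical versions of these mixture restrictions and fit the labelled pairs.

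Root-$n$ estimation needs a second idea. The coefficient of $s^t$ in $m$ can be read from the coefficient of $u^{\lfloor t/2\rfloor}v^{\lceil t/2\rceil}$ in $m(u+v)$. First-order sampling noise from one arm is smooth in the other arm's score, so it barely affects this central coefficient. Estimating these coefficients in dyadic blocks makes their first-order errors summable.

### 1.4 Contributions and Organization

Theorem 4.1 gives finite-sample coverage throughout the model. Under the design conditions of Assumption 3.1, Theorem 4.2 gives the sharp approximation condition for identification. Theorem 4.3 bounds the interval's length and proves a matching lower bound at normal linear models on bounded domains. With sufficient analyticity in both arms and an asymptotically linear index estimate, Theorem 3.1 establishes a four-role expansion of the kind obtained by Xu and Tan, without any overlap.

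Section 2 defines the model and estimator, Section 3 treats point estimation, and Section 4 treats intervals. Section 5 discusses limitations. Appendices A–C contain conventions, auxiliary lemmas and proofs.

## 2 Semi-Supervised Estimation without Overlap

### 2.1 Targets and Data Structure

We first consider one group. Arm $r=1$ is the control arm and $r=2$ the treatment arm. Covariates lie in a given open convex set $\mathcal X_r\subseteq\mathbb R^{d_r}$, and the real outcome has conditional law $P_r(\cdot\mid x_r)$.

In arm $r$ we observe $n_r$ iid labelled units $O_r=(X_r,Y_r)$ with $X_r\sim\mu_r$, and $N_r$ iid unlabelled covariates from the target law $\nu_r$. The four samples are independent. **No absolute continuity between $\nu_r$ and $\mu_r$ is assumed.** Put
$$n=\min_r n_r,\quad N=\min_r N_r,\quad d=d_1+d_2,\quad \mu=\mu_1\times\mu_2,\quad \nu=\nu_1\times\nu_2 .$$
Write $\mathbb P_r$ and $\hat\nu_r$ for the labelled and unlabelled averages in arm $r$. Their products $\mathbb P_{21}$ and $\hat\nu$ average over all cross-arm pairs.

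The comparison function $L(y_2,y_1)\in[0,1]$ is Borel, nondecreasing in $y_2$ and nonincreasing in $y_1$. Examples are $\mathbf 1\{y_2>y_1\}$ and a rescaled clipped difference. Put $H_{ij}=L(Y_{2i},Y_{1j})$.

Fix $\Lambda\ge1$, and let $\mathcal F$ be the functions from $\mathbb R$ to $[0,1]$ with total variation at most $\Lambda$. The choice $\Lambda=1$ includes all monotone links. The model $\mathcal M$ consists of all laws $(\mu_r,\nu_r,P_r)_{r=1,2}$ for which
$$\iint L(y_2,y_1)\,P_2(dy_2\mid x_2)\,P_1(dy_1\mid x_1)=m(\beta^\top x)\qquad\text{for all }x=(x_1,x_2)\in\mathcal X_1\times\mathcal X_2, \tag{2.1}$$
with an unknown unit vector $\beta=(\beta_1,\beta_2)$ and an unknown $m\in\mathcal F$. The target is
$$\Delta=\int m(\beta^\top x)\,\nu(dx).$$

### 2.2 Single-Index Continuation

Let $\mathcal S_r$ be the support of $\mu_r$, and define
$$F_1(x_1,y)=\int L(y,y_1)P_1(dy_1\mid x_1),\qquad F_2(x_2,y)=\int L(y_2,y)P_2(dy_2\mid x_2).$$
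Equation (2.1) says that
$$m(\beta_1^\top x_1+\beta_2^\top x_2)=\int F_1(x_1,y)\,P_2(dy\mid x_2), \tag{2.2}$$
and likewise with the arms exchanged. We measure regularity by
$$\rho_r(k)=\sup_y\ \inf_{\deg p\le k}\ \sup_{x_r\in\mathcal S_r}|F_r(x_r,y)-p(x_r)|,$$
where $p$ ranges over polynomials. These numbers involve the outcome laws only on the labelled supports.

*Example 1 (Gaussian noise).* Call arm $r$ of *Gaussian type* if $\rho_r(k)\le C^{k+1}/\sqrt{k!}$ for some $C$ and all $k$. Suppose $\mathcal S_r$ is bounded and $Y_r=h(\beta_r^\top X_r+\sigma Z,Z')$ there. Here $h$ is any Borel function, $\sigma>0$, $Z$ is standard normal, and $Z,Z',X_r$ are independent. As a function of the score, $F_r(\cdot,y)$ is a Gaussian convolution of a function with values in $[0,1]$. Its $j$th derivative is at most $\sigma^{-j}\sqrt{j!}$, so Taylor's theorem gives Gaussian type. All simulation designs of Xu and Tan have this form.

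*Example 2 (Proportional hazards and proportional odds).* Take $L=\mathbf 1\{y_2>y_1\}$ and $h(Y_r)=(-1)^r\beta_r^\top X_r+\sigma Z_r$, with $h$ strictly increasing and independent extreme-value or logistic errors. Then (2.1) holds. The error distribution functions are bounded and holomorphic on a strip. For bounded supports, Bernstein's approximation theorem gives $\rho_r(k)=O(e^{-ck})$, where $c>0$ and $c\to\infty$ as $\sigma\to\infty$.

### 2.3 Group and Aggregate Estimators

Given an index estimate $\hat\beta$, put $\hat U_j=\hat\beta_1^\top X_{1j}$ and $\hat V_i=\hat\beta_2^\top X_{2i}$. For a *level* $k\in\{1,2,4,\ldots\}$ and an array $z=(z_{ij})$, fit $\sum_{0\le a,b<k}c_{ab}\hat U_j^a\hat V_i^b$ to $z$ by least squares over all labelled pairs. Define the polynomial
$$(\hat{\mathcal L}_kz)(s)=\sum_{t=\lfloor k/2\rfloor}^{k-1}\binom{t}{\lfloor t/2\rfloor}^{-1}c_{\lfloor t/2\rfloor,\lceil t/2\rceil}\,s^t .$$
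Identify a function $f$ with the array $f(\hat U_j+\hat V_i)$.

**Algorithm 1 (Dyadic conditional imputation).** Choose a power of two $J$.

1. Start from $z=H$ and $\hat m=0$.
2. For $k=J,J/2,\ldots,1$, compute $f=\hat{\mathcal L}_kz$, add $f$ to $\hat m$, and subtract $f$ from $z$.
3. Return $\hat\Delta=\hat\nu\{\hat m(\hat\beta^\top x)\}$.

Equivalently, $\hat m=\hat{\mathcal R}_JH$, where
$$\hat{\mathcal R}_1=\hat{\mathcal L}_1,\qquad \hat{\mathcal R}_k=\hat{\mathcal L}_k+\hat{\mathcal R}_{k/2}(I-\hat{\mathcal L}_k). \tag{2.3}$$
If $f$ is a polynomial of degree less than $k$ and the design has full rank, the binomial theorem shows that $\hat{\mathcal L}_kf$ consists of its terms of degree at least $\lfloor k/2\rfloor$. By induction, $\hat{\mathcal R}_kf=f$.

For $K$ independent groups and prespecified weights $w_g\ge0$, we estimate $\Delta_{\mathrm W}=\sum_gw_g\Delta_g$ by $\hat\Delta_{\mathrm W}=\sum_gw_g\hat\Delta_g$.

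## 3 Asymptotic Properties

Unless uniformity is stated, limits are taken at a fixed law in $\mathcal M$. Throughout, $n_1\asymp n_2\to\infty$ and $n=O(N)$.

### 3.1 Assumptions and Index Estimation

Write $I_r=\beta_r^\top\mathcal S_r$ for the labelled score range in arm $r$, and $R=I_1+I_2$ for the range of labelled pair scores.

**Assumption 3.1 (Design).**

(a) $\mathcal S_r\subset\mathcal X_r$ is compact and convex, and $\mu_r$ has a density that is positive and $C^\infty$ in its interior.

(b) Both $\beta_1$ and $\beta_2$ are nonzero, and $m$ is not almost everywhere constant on $R$.

(c) Each $\nu_r$ has compact support in $\mathcal X_r$. Under $\nu$, the score $\beta^\top x$ has a density $q$ of bounded variation.

(d) The smallest interval $\Omega$ containing $R$ and the support of $q$ lies in both $I_1+\beta_2^\top\mathcal X_2$ and $I_2+\beta_1^\top\mathcal X_1$.

Part (d) says that the model holds on a large enough domain. It is automatic if $\mathcal X_r=\mathbb R^{d_r}$. The *extrapolation distance* is
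$$D=\max_{s\in\Omega}\operatorname{dist}(s,R).$$

The next assumption is used only for point estimation.

**Assumption 3.2 (Index).**

(a) On $\mathcal S_r$, the law $P_r(\cdot\mid x_r)$ depends only on $\beta_r^\top x_r$.

(b) $\hat\beta-\beta=\mathbb P_1\phi_{\beta1}+\mathbb P_2\phi_{\beta2}+o_p(n^{-1/2})$ for centred square-integrable functions $\phi_{\beta r}$.

Part (b) concerns the labelled sample and involves no extrapolation. Xu and Tan (2026, Proposition 3.1) obtain it for profile least squares under their conditions.

### 3.2 Group-Level Asymptotic Theory

Define
$$\phi_{X1}(x_1)=\int m(\beta^\top x)\nu_2(dx_2)-\Delta,\qquad \phi_{X2}(x_2)=\int m(\beta^\top x)\nu_1(dx_1)-\Delta .$$

**Theorem 3.1 (Asymptotic linearity without overlap).** *Let Assumptions 3.1 and 3.2 hold. There is $C_*>1$, depending only on $(\mu,\nu,\beta)$, with the following property. Suppose that $\rho_r(k)=O(C_*^{-5k})$ for $r=1,2$, and that $J\to\infty$ with*
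$$C_*^{J}=o(n^{1/2}),\qquad C_*^{J}\rho_1(J-1)=o(n^{-1/2}). \tag{3.1}$$
*Then there are centred square-integrable functions $\phi_{Y1},\phi_{Y2}$ such that*
$$\hat\Delta-\Delta=\sum_{r=1}^2\{\hat\nu_r\phi_{Xr}+\mathbb P_r\phi_{Yr}\}+o_p(n^{-1/2}). \tag{3.2}$$
*Put $\sigma_n^2=\sum_r\{\operatorname{Var}(\phi_{Xr})/N_r+\operatorname{Var}(\phi_{Yr})/n_r\}$. If $\liminf n\sigma_n^2>0$, then $(\hat\Delta-\Delta)/\sigma_n\Rightarrow N(0,1)$.*

If both arms are of Gaussian type, the conditions on $\rho_r$ and $J$ hold **for every $D$**, with the universal choice $J\asymp\log n/\sqrt{\log\log n}$. In Example 2 they hold for sufficiently large $\sigma$, with $n^{1/6}\le C_*^J\le n^{1/3}$.

Smoothness of the link does not by itself explain this rate. The reuse of units across pairs is essential.

**Proposition 3.2 (Disjoint pairs do not suffice).** *Take $L=\mathbf 1\{y_2>y_1\}$. Fix a known $\beta$ and covariate laws as in Assumption 3.1, with $D>0$. Let $\mathcal G$ be the laws in $\mathcal M$ with these components that satisfy Assumptions 3.1 and 3.2(a) and have $\rho_r(k)\le C_0^{k+1}/\sqrt{k!}$ in both arms. Here $C_0$ is fixed and sufficiently large.*

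*With $J\asymp\log n/\sqrt{\log\log n}$, we have $\hat\Delta-\Delta=O_p(n^{-1/2})$ uniformly over $\mathcal G$. No estimator based only on the covariates and $H_{11},\ldots,H_{nn}$ has this property.*

### 3.3 Fixed-$K$ Aggregation

**Corollary 3.3.** *Let $K$ be fixed, and let the groups satisfy (3.2) with labelled sizes of common order $n$. Put $\sigma_{\mathrm W}^2=\sum_gw_g^2\sigma_{n,g}^2$. If $\liminf n\sigma_{\mathrm W}^2>0$, then $(\hat\Delta_{\mathrm W}-\Delta_{\mathrm W})/\sigma_{\mathrm W}\Rightarrow N(0,1)$.*

## 4 Finite-Sample Inference

### 4.1 Construction and Coverage

Let $\mathcal A_p$ be the class of intersections of a lower orthant $\{x\le t\}$ with a closed half-space in $\mathbb R^p$. For $0<\alpha<1/2$, put
$$\varepsilon=\left[\frac8n\log\frac{20(n_1+n_2)^{2d+2}}{\alpha}\right]^{1/2}.$$
A *candidate* is a function $M(x_1,x_2)=\tilde m(\tilde\beta^\top x)$ with $\|\tilde\beta\|=1$ and $\tilde m\in\mathcal F$. It is *accepted* if it meets three conditions.

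**(T0)** For all $A\in\mathcal A_d$, $\ |\mathbb P_{21}\mathbf 1_A(X_1,X_2)\{H-M(X_1,X_2)\}|\le\varepsilon$.

**(T1)** For each $x_2\in\mathcal X_2$, there is a probability law $G$ on $\mathbb R$ such that
$$\sup_{A\in\mathcal A_{d_1}}\left|\mathbb P_1\mathbf 1_A(X_1)\Big\{M(X_1,x_2)-\int L(y,Y_1)G(dy)\Big\}\right|\le\varepsilon .$$

**(T2)** For each $x_1\in\mathcal X_1$, the corresponding condition holds in arm 2, with $M(x_1,X_2)$ and $\int L(Y_2,y)G(dy)$.

Let $\mathrm{CI}$ be the smallest closed interval containing $\hat\nu M\pm\{\log(4/\alpha)/(2N)\}^{1/2}$ for all accepted $M$. Its construction uses no index estimate, bandwidth or knowledge of $\rho_r$.

**Theorem 4.1 (Coverage).** *For all sample sizes and every law in $\mathcal M$, $\ P(\Delta\in\mathrm{CI})\ge1-\alpha$.*

### 4.2 The Identification Threshold

The remaining hypotheses concern only the true law. Competing laws still range over all of $\mathcal M$.

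**Theorem 4.2 (Sharp condition for identification).** *Let $0<\bar\rho(k)\le1$ decrease to zero, and consider the condition*
$$\sum_{k\ge1}k^{-2}\log\{1/\bar\rho(k)\}=\infty. \tag{4.1}$$

*(i) Suppose (4.1) and Assumption 3.1 hold, and $\rho_r(k)=O(\bar\rho(k))$ in at least one arm. Then the length $|\mathrm{CI}|$ tends to zero in probability. Moreover, all laws in $\mathcal M$ that give the same distribution of the observations have the same $\Delta$.*

*(ii) Suppose (4.1) fails and $L=\mathbf 1\{y_2>y_1\}$. Take any $(\mu,\nu,\beta)$ as in Assumption 3.1 with $D>0$. There are two laws in $\mathcal M$ with these components that give the same distribution of the observations but different values of $\Delta$. Both satisfy Assumption 3.1, have nondecreasing $C^\infty$ links, and have $\rho_r(k)=O(\bar\rho(k))$ in both arms.*

### 4.3 Optimal Length

Put $\omega(x)=\operatorname{arcosh}(1+2x)$ and
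$$r_n(c)=n^{-1/2}\exp\left(c\,\frac{\log n}{\log\log n}\right).$$

**Theorem 4.3 (Length and a matching lower bound).** *Let Assumption 3.1 hold.*

*(i) If $\rho_r(k)=O(e^{-ck})$ in one arm for some $c>0$, then $|\mathrm{CI}|=O_p(n^{-\gamma})$ for some $\gamma>0$.*

*(ii) If arm $r$ is of Gaussian type, then for every $\delta>0$,*
$$P\big[\,|\mathrm{CI}|\le r_n\{\omega(D/|I_r|)+\delta\}\big]\to1 .$$

*(iii) Let $L=\mathbf 1\{y_2>y_1\}$, let both $\mathcal X_r$ be bounded, and let $D>0$. Suppose the true law is*
$$Y_1=-\beta_1^\top X_1+\sigma Z_1,\qquad Y_2=\theta+\beta_2^\top X_2+\sigma Z_2,$$
*with $\sigma>0$ and independent standard normal errors. Let $\mathrm{CI}'$ be any interval with coverage at least $1-\alpha$ at all laws in $\mathcal M$ having the same $(\mu,\nu,\beta)$ and a nondecreasing $C^\infty$ link. With $\ell_*=\max(|I_1|,|I_2|)$, for every $\delta>0$,*
$$\liminf_{n\to\infty} P\big[\,|\mathrm{CI}'|\ge r_n\{\omega(D/\ell_*)-\delta\}\big]\ge1-2\alpha .$$

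In the setting of (iii), the best attainable length is therefore
$$n^{-1/2}\exp\left[\left\{\operatorname{arcosh}\Big(1+\frac{2D}{\ell_*}\Big)+o(1)\right\}\frac{\log n}{\log\log n}\right].$$
The interval $\mathrm{CI}$ attains it without knowing $\beta$, the covariate laws or the noise distribution. By Proposition 3.2, the factor multiplying $n^{-1/2}$ is the price of staying valid when smoothness of the outcome laws is not known in advance.

### 4.4 Fixed-$K$ Aggregate Inference

**Corollary 4.4.** *Suppose every group has a law in $\mathcal M$, and construct $\mathrm{CI}_g$ with $\alpha/K$ in place of $\alpha$. Then $\sum_gw_g\mathrm{CI}_g$ covers $\Delta_{\mathrm W}$ with probability at least $1-\alpha$ and has length at most $\sum_gw_g|\mathrm{CI}_g|$.*

## 5 Conclusions and Discussion

A pairwise single-index restriction does more than reduce dimension. It ties remote parts of the link to the outcome laws observed in the labelled sample. Under the stated design conditions, this gives identification and informative valid intervals without overlap. With Gaussian noise and an asymptotically linear index estimate, it also gives root-$n$ estimation.

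The essential assumption is that (2.1) continues to hold outside the labelled supports. The data cannot test this. The dimension and extrapolation distance are fixed, and the constants in our bounds can be large. We make no claim about accuracy at moderate sample sizes.

Algorithm 1 requires only least-squares fits. For a fixed $\tilde\beta$, conditions (T0)–(T2) are convex in the link and the mixing laws, but we do not give an efficient algorithm for the full interval. Other open questions are the optimal exponent in Theorem 4.3(i), the efficiency of $\hat\Delta$, and the validity of perturbation standard errors for it.

## Appendix A. Notation and Conventions

Constants $c,C>0$ may change between occurrences. Probabilities of possibly nonmeasurable exceptional events are outer probabilities. Write $I_r=[a_r,b_r]$ and $b=b_1+b_2$. Let $\varphi_t$ be the $N(0,t)$ density and $\Phi$ the standard normal distribution function.

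Let $E_k(f;W)$ be the uniform distance on $W$ from $f$ to polynomials of degree at most $k$. By duality, it is the supremum of $|\int f\,d\kappa|$ over finitely supported signed measures $\kappa$ of norm one that annihilate those polynomials. Hence a bound on $E_k$ is preserved under mixtures.

We use four classical facts.

**(F1) Polynomial inequalities** (DeVore and Lorentz, 1993). Let $p$ have degree at most $k$, with $|p|\le1$ on an interval $W$. At distance $t$ from $W$, we have $|p|\le\cosh\{k\omega(t/|W|)\}$, with equality for the Chebyshev polynomial of $W$. On $W$, Markov's inequality gives $|p^{(j)}|\le(2k^2/|W|)^j$. Expansion in Legendre polynomials shows that the coefficients of any polynomial of degree at most $k$ are bounded by $C_W^{k+1}$ times its $L^2(W)$ norm.

**(F2) Beurling's theorem** (Beurling, 1989; Borichev, Nazarov and Sodin, 2004, Section 6.1). Suppose $\bar\rho$ decreases to zero and satisfies (4.1). If $f$ is continuous on a compact interval $W$, has $E_k(f;W)=O(\bar\rho(k))$, and vanishes on a set of positive measure, then $f=0$ on $W$.

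**(F3) Pair averages** (Hoeffding, 1963). The average $\mathbb P_{21}f$ is a mixture of averages over $n$ disjoint, hence iid, pairs. By Jensen's inequality, iid bounds on expected suprema and exponential moments also hold for $\mathbb P_{21}$. In particular, uniform deviations over bounded VC classes are $O_p(n^{-1/2})$ (van der Vaart and Wellner, 1996). The same holds for $\hat\nu$ with $N$ in place of $n$.

**(F4) Cramér's bound** (Abramowitz and Stegun, 1964, 22.14.17). The Hermite polynomials satisfy $|\mathrm{He}_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$.

## Appendix B. Auxiliary Lemmas

### B.1 Continuation and Accepted Candidates

**Lemma B.1 (Continuation).**

*(i) Let $0<\tau<\ell$. Suppose $E_k(f;W)\le\eta$ for all intervals $W\subset\Omega$ of length $\ell$. Suppose also that $|f-p_0|\le\eta$ on one such interval $W_0$, where $\deg p_0\le k$. Then, for $s\in\Omega$,*
$$|f(s)-p_0(s)|\le\Big(3+\frac{2|\Omega|}\tau\Big)\,\eta\,\exp\left\{k\,\omega\Big(\frac{\operatorname{dist}(s,W_0)}{\ell-\tau}\Big)\right\}.$$

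*(ii) Under Assumption 3.1, for each $\ell<|I_1|$ there are compact intervals $I'\subset\operatorname{int}I_1$ and $\mathcal V\subset\beta_2^\top\mathcal X_2$ such that every interval $W\subset\Omega$ of length $\ell$ lies in $v+I'$ for some $v\in\mathcal V$. Moreover,*
$$E_k(m;W)\le\rho_1(k),\qquad E_k(m;\Omega)\le C^{k+1}\rho_1(k),$$
*where $C$ depends only on $|\Omega|/|I_1|$. The same holds with the arms exchanged.*

*Proof.* (i) Translate $W_0$ towards $s$ in at most $1+|\Omega|/\tau$ steps of size at most $\tau$, until it first contains $s$. Let $p_j$ approximate $f$ within $\eta$ on the $j$th translate. Then $|p_j-p_{j-1}|\le2\eta$ on an interval of length at least $\ell-\tau$ that is no farther from $s$ than $W_0$ is. Apply (F1) to each difference and sum.

(ii) The interval $\beta_2^\top\mathcal X_2$ is open. By Assumption 3.1(d), it contains
$$\mathcal V=[\min\Omega-\min I',\ \max\Omega-\max I']$$
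once $I'$ is close enough to $I_1$. Taking also $|I'|\ge\ell$ gives the first claim.

Choose a segment in $\mathcal S_1$, parametrized affinely by $u\in I_1$ so that $\beta_1^\top x_1(u)=u$. By (2.2), the function $u\mapsto m(v+u)$ is a mixture of the functions $F_1(x_1(u),y)$. Thus $E_k(m;W)\le\rho_1(k)$. The last bound follows from (i) with $\ell=|I_1|/2$ and $\tau=\ell/2$. ∎

**Lemma B.2 (Accepted candidates).** *Let Assumption 3.1 hold. Fix an arm $r$, a length $\ell<|I_r|$ and a compact interval $R'\subset\operatorname{int}R$. There is $C$ such that the following holds with probability tending to one. Every accepted candidate has a representation $M=\tilde m(\tilde\beta^\top x)$ for which $Q(s)=\int_{\min R'}^s(\tilde m-m)$ satisfies*
$$\sup_{R'}|Q|\le C\varepsilon,\qquad E_{k+1}(Q;W)\le C\{\varepsilon+\rho_r(k)\} \tag{B.1}$$
*for all $k$ and all intervals $W\subset\Omega$ of length $\ell$, and*
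$$|\hat\nu M-\Delta|\le C\big(\varepsilon+\sup_\Omega|Q|\big). \tag{B.2}$$

*Proof.* Take $r=1$.

*Population constraints.* Each member of $\mathcal F$ is a signed mixture, of mass at most $1+\Lambda$, of constants and half-line indicators. Each function $\int L(y,\cdot)G(dy)$ is also a mixture of such functions. By (F3), all averages in (T0) and (T1) therefore differ from their expectations by $O_p(n^{-1/2})=o_p(\varepsilon)$, uniformly in $A$, $M$, $x_2$ and $G$. The same holds for $\hat\nu M$.

With probability tending to one, every accepted candidate thus satisfies $|\hat\nu M-\nu M|\le\varepsilon$ and
$$\sup_{A\in\mathcal A_d}\Big|\int_Ah_0\,d\mu\Big|\le2\varepsilon,\qquad \sup_{A\in\mathcal A_{d_1}}\Big|\int_Ah_1\,d\mu_1\Big|\le2\varepsilon .$$
Here $h_0(x)=M(x)-m(\beta^\top x)$, and $h_1(x_1)=M(x_1,x_2)-\int F_1(x_1,y)G(dy)$ for any $x_2$ and its law $G$ from (T1).

Let $h$ be either function, and let $p$ be the relevant covariate density. Take a smooth $\chi$ with compact support in the interior of the support of $p$. Then $\chi/p$ is an integral of orthant indicators against its mixed derivative in all coordinates, up to sign. Hence, for every closed half-space $\mathsf H$,
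$$\Big|\int_{\mathsf H}h\chi\,dx\Big|\le2\varepsilon\,\big\|\textstyle\prod_j\partial_j\,(\chi/p)\big\|_1 . \tag{B.3}$$

*The direction.* We use the average-derivative identity (Stoker, 1986). Since $m(\beta^\top x)$ is not almost everywhere constant on $\mathcal S_1\times\mathcal S_2$, some test function $\chi$ has $\int m(\beta^\top x)\nabla\chi\,dx\ne0$. This vector is parallel to $\beta$, whereas $\int M\nabla\chi\,dx$ is parallel to $\tilde\beta$. By (B.3), the two differ by at most $C\varepsilon$. After replacing $(\tilde\beta,\tilde m)$ by $(-\tilde\beta,\tilde m(-\cdot))$ if necessary, we obtain $\|\tilde\beta-\beta\|\le C\varepsilon$.

*Reduction to one dimension.* Take $I'$ and $\mathcal V$ from Lemma B.1. Fix a segment in the interior of $\mathcal S_1$ whose $\beta_1$-scores cover a neighbourhood of $I'$. For small $\varepsilon$, its $\tilde\beta_1$-scores also cover a fixed neighbourhood of $I'$. Parametrize it affinely so that $\tilde\beta_1^\top x_1(u)=u$.

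Every point is uniquely $x_1(u)+z$ with $u\in\mathbb R$ and $z\perp\tilde\beta_1$. In (B.3), take $\chi$ to be a smooth cutoff in $u$, equal to one on $I'$, times a fixed narrow radial bump in $z$. These test functions have uniformly bounded derivatives and are supported in a fixed compact subset of the interior. Subtracting two half-spaces gives
$$\Big|\int_s^t\bar h_1(u)\,du\Big|\le C\varepsilon\qquad([s,t]\subset I'),$$
where $\bar h_1(u)$ averages $h_1(x_1(u)+z)$ over $z$ against the normalized bump.

For small $\varepsilon$ we have $\mathcal V\subset\tilde\beta_2^\top\mathcal X_2$. Given $v\in\mathcal V$, choose $x_2$ with $\tilde\beta_2^\top x_2=v$. Then $\bar h_1(u)=\tilde m(v+u)-f(u)$, where $E_k(f;I')\le\rho_1(k)$ by mixing. Also $E_k(m;W)\le\rho_1(k)$. Integrating proves the second bound in (B.1).

Apply the same construction to $h_0$, with $\mathcal S_1\times\mathcal S_2$, $\tilde\beta$ and $R'$. On bounded sets, $|\tilde\beta^\top x-\beta^\top x|\le C\varepsilon$. For any $f\in\mathcal F$,
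$$\int\sup_{|t|\le C\varepsilon}|f(s+t)-f(s)|\,ds\le2C\Lambda\varepsilon. \tag{B.4}$$
Thus $\bar h_0$ is within $C\varepsilon$ of $\tilde m-m$ in $L^1(R')$. This proves the first bound in (B.1).

*The target.* Since $q$ is bounded, (B.4) gives $|\nu M-\int\tilde m q|\le C\varepsilon$. Integration by parts bounds $|\int(\tilde m-m)q|$ by the total variation of $q$ times $\sup_\Omega|Q|$. This proves (B.2). ∎

### B.2 Constructions for the Lower Bounds

**Lemma B.3 (A Gaussian perturbation).** *Fix a compact interval $W$ and $0<\tau<1$. Put $\lambda=\log n$ and $\eta=n^{-1/2}\lambda^{-17}$. Let $k$ be the largest even integer not exceeding $(1-\tau)\lambda/\log\lambda$, and let $T$ be the Chebyshev polynomial of $W$ of degree $k$. Set $\psi=\eta T\varphi_{3/2}$.*

*For large $n$ there is a smooth function $\zeta$ with $\int\zeta=0$ such that*
$$\int\Phi(s+y)\zeta(y)\,dy=\psi(s),\qquad |\zeta|\le n^{-\tau/3}\varphi_1,\qquad \Big|\int e^{i\xi y}\zeta(y)\,dy\Big|\le n^{-\tau/3}e^{-\xi^2/8}.$$

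*Proof.* Since $|T(s)|\le C^k(1+|s|)^k$, we have $\int T^2\varphi_{3/2}\le C^kk!$. Hermite expansion gives
$$\psi=\sum_{j\le k}c_j\varphi_{3/2}^{(j)},\qquad |c_j|\le\eta C^k\sqrt{k!/j!}.$$
Set $\zeta(y)=\sum_jc_j\varphi_{1/2}^{(j+1)}(-y)$. It has integral zero, and $\varphi_1*\varphi_{1/2}=\varphi_{3/2}$ gives the required identity.

By (F4), $|\varphi_{1/2}^{(j)}|\le C^{j+1}\sqrt{j!}\,\varphi_1$. Also $|\xi|^je^{-\xi^2/4}\le C^j\sqrt{j!}\,e^{-\xi^2/8}$. Both bounds therefore hold with the factor $\eta C^k\sqrt{k!}$. This is eventually at most $n^{-\tau/3}$, because $\sqrt{k!}\le n^{(1-\tau)/2}$ and $C^k=n^{o(1)}$. ∎

The next lemma turns an approximate solution of (2.1) into an exact one. It uses Efron's nontransitive dice (Gardner, 1970).

**Lemma B.4 (Exact repair).** *Suppose continuous laws of $Y_1$ and $Y_2$, indexed by $u$ and $v$ respectively, satisfy*
$$P(Y_2>Y_1\mid u,v)=\tilde m(u+v)+\sum_{i\ge1}\pi_iw_i(u)z_i(v).$$
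*Assume that $w_i,z_i$ are measurable, $|w_i|,|z_i|\le1$, $\pi_i\ge0$, and $p=\sum_i\sqrt{6\pi_i}<1$. For any $y_0$, there are laws without cross-arm ties whose comparison probability is exactly*
$$\tfrac12+(1-p)^2\{\tilde m(u+v)-\tfrac12\}.$$
*Each new law is within total variation distance $p+P(Y_r>y_0)$ of the corresponding original law.*

*Proof.* Apply to both outcomes a strictly increasing map into $(-\infty,y_0+1)$ that fixes $(-\infty,y_0]$. Comparisons are unchanged. In each arm independently, keep this outcome with probability $1-p$. With probability $p_i=\sqrt{6\pi_i}$, replace it by $y_0+10i$ plus a die roll, chosen as follows.

- Arm 2 rolls $(0,0,4,4,4,4)$ with probability $\{1+z_i(v)\}/2$, and $(2,2,2,2,6,6)$ otherwise.
- Arm 1 rolls $(3,3,3,3,3,3)$ with probability $\{1-(1-p)^2w_i(u)\}/2$, and $(1,1,1,5,5,5)$ otherwise.

Arm 2 wins with probability $2/3$ if both arms use their first die or both use their second, and with probability $1/3$ otherwise. If both arms choose block $i$, its winning probability is therefore $\frac12-(1-p)^2w_iz_i/6$. Multiplying the second term by $p_i^2$ cancels the error $(1-p)^2\pi_iw_iz_i$ from the retained outcomes. Given that the arms choose different blocks, counting the retained outcomes as one block, each wins with probability $1/2$ by symmetry. Summing proves the formula. The distance bound follows from the construction. ∎

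## Appendix C. Proofs of Main Results

### C.1 Point-estimation results

**Proof of Theorem 3.1.** In this proof, constants $C\ge1$ depend only on $(\mu,\nu,\beta)$. Finitely many occur, and we take $C_*$ to be twice the largest.

Consider a family of random variables with at most $C^k$ members at each level $k\le J$. Write $Z=\mathcal O(a_k)$ if the maximum of $|Z|/(C^ka_k)$ over the whole family is $O_p(1)$ for some such $C$. By Markov's inequality and a union bound, $E|Z|\le C^ka_k$ implies $Z=\mathcal O(a_k)$.

*Step 1: decomposition.* For each $t<J$, let $k$ be the level with $\lfloor k/2\rfloor\le t<k$. Let $\hat c_t$ be the coefficient $c_{\lfloor t/2\rfloor,\lceil t/2\rceil}$ in the level-$k$ fit to $H$. Put $\hat\gamma_0=1$ and, for $t\ge1$,
$$\hat\gamma_t=\binom t{\lfloor t/2\rfloor}^{-1}\hat\nu\big[\{(I-\hat{\mathcal R}_{k/2})s^t\}(\hat\beta^\top x)\big].$$
By (2.3), $\hat{\mathcal R}_k-\hat{\mathcal R}_{k/2}=(I-\hat{\mathcal R}_{k/2})\hat{\mathcal L}_k$. Hence $\hat\Delta=\sum_{t<J}\hat c_t\hat\gamma_t$.

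Symbols without hats denote population versions at the true $\beta$. By (2.1), $\sum_{t<k}c_t\gamma_t=\int(\mathcal R_km)\,q$ at every level $k$.

*Step 2: design quantities.* Let $\Sigma_r$ be the Gram matrix of $1,\beta_r^\top X_r,\ldots,(\beta_r^\top X_r)^{k-1}$. The score density is bounded below on some interval, so (F1) gives $\|\Sigma_r^{-1}\|\le C^k$.

All empirical covariate moments of degree at most $2k$ have errors $\mathcal O(n^{-1/2})$. The same holds for the coefficients of the corresponding powers of $\hat\beta^\top x$ and $\hat\beta_r^\top x_r$. Thus $\hat\Sigma_r-\Sigma_r=\mathcal O(n^{-1/2})$. By (3.1), with probability tending to one, $\|\hat\Sigma_r^{-1}\|\le2\|\Sigma_r^{-1}\|$ at all levels. It follows that $\hat\Sigma_r^{-1}-\Sigma_r^{-1}=\mathcal O(n^{-1/2})$.

Because the pair design is a product,
$$\hat c_t=\mathbb P_{21}\{\hat p_{1t}(X_1)\hat p_{2t}(X_2)H\}.$$
Here $\hat p_{rt}(x_r)$ is an entry of $\hat\Sigma_r^{-1}(1,\ldots,(\hat\beta_r^\top x_r)^{k-1})^\top$. Its index, counted from zero, is $\lfloor t/2\rfloor$ for $r=1$ and $\lceil t/2\rceil$ for $r=2$. The coefficients of $p_{rt}$ are at most $C^k$, and those of $\hat p_{rt}-p_{rt}$ are $\mathcal O(n^{-1/2})$.

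Use the supremum norm on a fixed compact neighbourhood of $\Omega$. With probability tending to one, this interval contains all fitted pair scores, and $\|\mathcal L_k\|,\|\hat{\mathcal L}_k\|\le C^k$ at all levels. Moreover,
$$I-\mathcal R_k=(I-\mathcal L_1)(I-\mathcal L_2)(I-\mathcal L_4)\cdots(I-\mathcal L_k). \tag{C.1}$$
Since $1+2+4+\cdots+k<2k$, every subproduct has norm at most $C^k$ after enlarging $C$. This remains true if any factors carry hats.

Now replace the factors in $(I-\mathcal R_{k/2})s^t$ by their empirical versions one at a time. Each resulting difference contains one operator $\hat{\mathcal L}_j-\mathcal L_j$, applied to a polynomial of degree less than $k$ with coefficients at most $C^k$. By the moment bounds above, this contributes $\mathcal O(n^{-1/2})$. Replacing $(\nu,\beta)$ by $(\hat\nu,\hat\beta)$ in the final average has the same order. Hence
$$|\gamma_t|\le C^k,\qquad\hat\gamma_t-\gamma_t=\mathcal O(n^{-1/2}). \tag{C.2}$$

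*Step 3: outcome quantities.* For $k\ge4$, the polynomial $p_{rt}$ is orthogonal in $L^2(\mu_r)$ to all polynomials in $\beta_r^\top x_r$ of degree less than $k/4$. By Assumption 3.2(a) and restriction to a segment, $F_r(\cdot,y)$ is within $\rho_r(k/4-1)$ of such a polynomial. Consequently, at all levels,
$$\sup_y\Big|\int p_{rt}(x_r)F_r(x_r,y)\,\mu_r(dx_r)\Big|\le C^k\delta_k,\qquad \delta_k=c_*C_*^{-5k/4}, \tag{C.3}$$
where $c_*$ may depend on $C_*$ and on the constants in the bound for $\rho_r$.

By (C.3), the mean $c_t$ and **both** first Hoeffding projections of $p_{1t}p_{2t}H$ are bounded by $C^k\delta_k$. The average of its degenerate part has standard deviation at most $C^k/n$. Therefore
$$\mathbb P_{21}(p_{1t}p_{2t}H)-c_t=\mathcal O(\delta_kn^{-1/2}+n^{-1}).$$

For a monomial $g(x_1)$ of degree less than $k$, (C.3) in arm 2 gives $\mathbb P_{21}(g\,p_{2t}H)=\mathcal O(\delta_k+n^{-1/2})$. Expanding $\hat p_{1t}-p_{1t}$ in monomials yields
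$$\mathbb P_{21}\{(\hat p_{1t}-p_{1t})p_{2t}H\}=\mathcal O(\delta_kn^{-1/2}+n^{-1}).$$
The other arm is symmetric, and the term containing both differences is $\mathcal O(n^{-1})$. Combining these bounds with (C.2) gives
$$\hat c_t\hat\gamma_t-c_t\gamma_t=\mathcal O(\delta_kn^{-1/2}+n^{-1}). \tag{C.4}$$
Thus, simultaneously for all levels $k_0$,
$$\sum_{\lfloor k_0/2\rfloor\le t<J}|\hat c_t\hat\gamma_t-c_t\gamma_t|\le O_p(1)\Big\{n^{-1/2}\sum_{k\ge k_0}C_*^{-k/4}+n^{-1}C_*^J\Big\}. \tag{C.5}$$
The last term in braces is $o(n^{-1/2})$.

*Step 4: bias.* The operator $\mathcal R_k$ reproduces polynomials of degree less than $k$. The norm bound from (C.1) also holds on $\Omega$. By Lemma B.1(ii),
$$\sup_\Omega|m-\mathcal R_km|\le C^k\rho_1(k-1). \tag{C.6}$$
At $k=J$, this is $o(n^{-1/2})$ by (3.1).

*Step 5: summation.* For fixed $t$, the product $\hat c_t\hat\gamma_t$ is a smooth function of $\hat\beta$ and finitely many sample moments and bounded two-sample $U$-statistics. The delta method gives a four-role expansion about $c_t\gamma_t$, with centred influence functions $\phi_{Xr,t}$ and $\phi_{Yr,t}$.

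Pass to a subsequence along which all $n/n_r$ and $n/N_r$ converge. Then $\sqrt n(\hat c_t\hat\gamma_t-c_t\gamma_t)$ has a centred normal limit. By (C.4), the median absolute value of this limit is $O(C^k\delta_k)$, uniformly in $t$. Since $n/n_r$ stays bounded away from zero, $\|\phi_{Yr,t}\|_2=O(C^k\delta_k)$. Hence $\phi_{Yr}=\sum_t\phi_{Yr,t}$ converges absolutely in $L^2$.

The sum $\sum_{t<k}\phi_{Xr,t}$ is the first projection of $(\mathcal R_km)(\beta^\top x)$ under $\nu$. By (C.6), it converges uniformly to $\phi_{Xr}$.

Finally, use the delta-method expansion below a fixed level $k_0$, and bound the remaining terms by (C.5) and (C.6). Letting $n\to\infty$ and then $k_0\to\infty$ proves (3.2). Normality follows from the central limit theorem for the four independent samples. ∎

**Proof of Proposition 3.2.** With $\beta$ known, (C.5) and (C.6) depend on the outcome laws only through the bounds on $\rho_r$. Taking $k_0=1$ proves uniformity.

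For the lower bound, start from $Y_1=-\beta_1^\top X_1+Z_1$ and $Y_2=\beta_2^\top X_2+Z_2$, with standard normal errors. Apply Lemma B.3 with $W=R$ and $\tau=1/2$, and change the density of $Z_2$ to $\varphi_1+\zeta$. This is again a location model, with nondecreasing link $m+\psi$. The Fourier bound in the lemma bounds the $j$th derivative of the new density by $C^{j+1}\sqrt{j!}$, uniformly in $n$. Both laws therefore belong to $\mathcal G$ when $C_0$ is large enough.

On $R$, we have $|\psi|\le\eta=o(n^{-1/2})$, and $m$ stays away from 0 and 1. The two distributions of the covariates and the $n$ disjoint comparisons thus have total variation distance tending to zero.

On the other hand, $T\ge-1$ everywhere because $k$ is even. Since $D>0$, we also have $T\ge e^{ck}/2$ on a fixed set of positive target probability. Hence $\sqrt n\int\psi q\to\infty$. No estimator can be root-$n$ accurate under both sequences of laws. ∎

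**Proof of Corollary 3.3.** Multiply the $K$ expansions by their weights, add them, and apply the central limit theorem to the resulting independent averages. ∎

### C.2 Finite-sample inference

**Proof of Theorem 4.1.** We show that the true comparison function is accepted with probability at least $1-\alpha/2$. Put $\bar n=n_1+n_2$. The class $\mathcal A_p$ cuts out at most $(j+1)^{2p+1}$ subsets of any $j$ points.

The functions in (T0) are centred and bounded by one. Symmetrization and (F3) bound the moment generating function of their absolute supremum, at $t>0$, by $2\bar n^{2d+1}e^{2t^2/n}$. Thus (T0) fails with probability at most
$$2\bar n^{2d+1}e^{-n\varepsilon^2/8}\le\alpha/10 .$$

In (T1), take $G=P_2(\cdot\mid x_2)$. By (2.2) and monotonicity of $L$, the left side is bounded, for all $x_2$ at once, by
$$\sup_{A,B}\big|\mathbb P_1\mathbf 1_A(X_1)\{\mathbf 1_B(Y_1)-P_1(B\mid X_1)\}\big|,$$
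where $B$ ranges over lower half-lines. Symmetrize using conditionally independent copies of the outcomes. There are at most $2\bar n^{2d+2}$ resulting coefficient vectors, with entries in $[-1,1]$. Hence (T1) fails with probability at most $4\bar n^{2d+2}e^{-n\varepsilon^2/2}\le\alpha/5$. The same holds for (T2).

Finally, Hoeffding's inequality and (F3) give $P(|\hat\nu\, m(\beta^\top x)-\Delta|>t)\le2e^{-2Nt^2}$. This equals $\alpha/2$ at the margin used in $\mathrm{CI}$. ∎

**Proof of Theorem 4.2.** (i) Apply Lemma B.2 with $|R'|\ge\ell$. Every function $Q$ in that lemma is 1-Lipschitz. We claim that the supremum norm on $\Omega$ of all 1-Lipschitz functions satisfying (B.1) tends to zero with $\varepsilon$.

Otherwise, the Arzelà–Ascoli theorem gives a nonzero limit $Q_0$ that vanishes on $R'$ and has $E_{k+1}(Q_0;W)=O(\bar\rho(k))$ on every interval of length $\ell$. Shifting the index by one does not affect (4.1). Applying (F2) on successive overlapping intervals gives $Q_0=0$ on $\Omega$, a contradiction. Now (B.2) gives $|\mathrm{CI}|\to0$ in probability.

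If another law in $\mathcal M$ gives the same distribution of the observations, Theorem 4.1 shows that $\mathrm{CI}$ contains both targets with probability at least $1-2\alpha>0$. The targets must coincide.

(ii) Reflecting the outcomes and scores if necessary, assume that $\max\Omega=b+D$. Fix $0<\tau<D/5$.

*A compactly supported noise law.* We use the classical infinite-convolution construction. Put $\kappa=9\max_r\max_{u\in I_r}|u|$ and
$$\vartheta(\xi)=\log\{1/\bar\rho(\lceil\kappa\xi\rceil)\}+\sqrt\xi .$$
Since (4.1) fails, $\sum_j2^{-j}\lceil\vartheta(2^{j+1})\rceil<\infty$. For each $j\ge j_0$, take $\lceil\vartheta(2^{j+1})\rceil$ independent uniform variables on $[-3\cdot2^{-j},3\cdot2^{-j}]$, and add them all.

For large $j_0$, the sum is supported in $[-\tau,\tau]$. When $2^j\le|\xi|<2^{j+1}$, each variable in the $j$th batch contributes a factor of modulus at most $1/3$ to its characteristic function. That function is therefore bounded by $e^{-\vartheta(|\xi|)}$ for $|\xi|\ge2^{j_0}$. In particular, the sum has a $C^\infty$ density $f$.

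In the Fourier inversion formula for $f(y+u)$, replace $e^{-i\xi u}$ by its Taylor polynomial of degree $k-1$ when $|\xi|\le k/\kappa$. The error on $I_r$ is at most $(k/9)^k/k!\le3^{-k}$. Discard the other frequencies, which contribute $O(\bar\rho(k))$. Monotonicity and the failure of (4.1) imply $\log\{1/\bar\rho(k)\}=o(k)$, so $3^{-k}=O(\bar\rho(k))$. After integration, all translates of the distribution function of $f$, and their reflections, have $E_k=O(\bar\rho(k))$ on $I_r$.

*Two indistinguishable laws.* Write $u=\beta_1^\top x_1$ and $v=\beta_2^\top x_2$. Let $Z_1,Z_2$ have density $f$, and set
$$Y_1=-u+Z_1,\qquad Y_2=v-S+Z_2 .$$
Here $S$ is independent and equals $b_1+a_2$ or $c$, each with probability $1/2$. If $\Psi$ is the distribution function of $Z_1-Z_2$, the link is
$$m_c(s)=\tfrac12\{\Psi(s-b_1-a_2)+\Psi(s-c)\}.$$
It is smooth, nondecreasing and nonconstant on $R$. Both arms have $\rho_r(k)=O(\bar\rho(k))$.

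For the first law take $c=b+3\tau$. For the second take $c=b+3\tau+D$, and transform both outcomes by an increasing homeomorphism $h$ with
$$h(y)=y\quad(y\ge-b_1-\tau),\qquad h(y)=y+D\quad(y\le-b_1-2\tau-D).$$
This transformation changes neither the link nor $\rho_r$.

On the labelled supports, $h$ fixes $Y_1$ and the component of $Y_2$ with $S=b_1+a_2$. It shifts the other component by $D$. The two laws therefore give the same distribution of the observations. Their links differ by a nonnegative function that equals $1/2$ on $[b+5\tau,b+D]$. This interval has positive target probability, so the targets differ. ∎

**Proof of Theorem 4.3, parts (i) and (ii).** Work on the event in Lemma B.2, with $|R'|\ge\ell$. By (B.2), it suffices to bound $\sup_\Omega|Q|$.

(i) Choose $\tau$ so small that $\omega\{\tau/(\ell-\tau)\}\le c/2$. Suppose $|Q|\le\eta$ on an interval of length at least $\ell$, where $\varepsilon\le\eta\le1$. Take $k=\lceil c^{-1}\log(1/\eta)\rceil$. By (B.1) and Lemma B.1(i) with $p_0=0$, we have $|Q|\le C\eta^{1/2}$ on the $\tau$-neighbourhood of that interval in $\Omega$. Starting from $R'$, a fixed number of steps covers $\Omega$. Hence $\sup_\Omega|Q|\le C\varepsilon^{\gamma'}$ for some $\gamma'>0$.

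(ii) Fix a small $\tau>0$. Take $\ell=|I_r|-\tau$, and obtain $R'$ by removing length $\tau$ from each end of $R$. For $k=\lceil(1+\tau)\log n/\log\log n\rceil$, Stirling's formula gives $\rho_r(k)\le\varepsilon$ eventually. Apply Lemma B.1(i) with $p_0=0$ and $W_0$ at either end of $R'$. This gives
$$\sup_\Omega|Q|\le C\varepsilon\exp\left\{(k+1)\,\omega\Big(\frac{D+\tau}{|I_r|-2\tau}\Big)\right\}.$$
Since $\varepsilon\asymp\sqrt{\log n/n}$, a sufficiently small $\tau$ proves the claim. ∎

**Proof of Theorem 4.3, part (iii).** We construct an exact single-index alternative that the data cannot distinguish from the normal model.

Divide the outcomes by $\sigma$, and use the scores $u=\beta_1^\top x_1/\sigma$ and $v=(\theta+\beta_2^\top x_2)/\sigma$. Keep the notation $I_r,b,D,\ell_*,q,m$ in these coordinates. The ratio $D/\ell_*$ is unchanged. By reflection, assume that $\max\Omega=b+D$.

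The densities of $-Y_1$ and $Y_2$ are now $\varphi_1(\cdot-u)$ and $\varphi_1(\cdot-v)$, with $(u,v)$ in a bounded rectangle. For densities $f$ of $-Y_1$ and $g$ of $Y_2$, the comparison probability is the bilinear form
$$B(f,g)=\iint\mathbf 1\{y+y'>0\}f(y)g(y')\,dy\,dy'.$$

*Step 1: change the laws outside the labelled supports.* Fix $0<\tau<\min(1,D/2)$, and apply Lemma B.3 with $W=[b-\ell_*-\tau,b+\tau]$. Let $\chi$ be smooth with values in $[0,1]$, equal to zero on $(-\infty,b]$ and one on $[b+\tau,\infty)$. We aim for the link $\tilde m=m+\chi\psi$.

Put $\iota_1=\mathbf 1\{u>b_1\}$, $\iota_2=\mathbf 1\{v>b_2\}$, and
$$f_u=(\varphi_1+\iota_1\zeta)(\cdot-u),\qquad g_v=(\varphi_1+\iota_2\zeta)(\cdot-v).$$
Write $\psi_2(u+v)=B\{\zeta(\cdot-u),\zeta(\cdot-v)\}$. The remaining defect is
$$\mathcal E(u,v)=\tilde m(u+v)-B(f_u,g_v)=\{(\chi-\iota_1-\iota_2)\psi-\iota_1\iota_2\psi_2\}(u+v).$$
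By Lemma B.3, the $C^6$ norms of $\psi$ and $\psi_2$ are $O(n^{-\tau/3})$.

Split the rectangle into nine pieces, according as each score lies below, in or above its labelled range. On each piece, $\mathcal E$ agrees with a smooth compactly supported function of $u+v$.

- If one score is in its labelled range and the other is not above its range, that function is zero.
- If one score is in its labelled range and the other is above its range, then $u+v\ge b-\ell_*$ and $\mathcal E=(\chi-1)\psi$. A further cutoff makes this function supported in $W$. By Markov's inequality, its $C^6$ norm is $O(\eta k^{12})=O(n^{-1/2}\lambda^{-5})$.
- If neither score is in its labelled range, the $C^6$ norm is $O(n^{-\tau/3})$.

Expand these functions in Fourier series with a fixed large period. Their coefficients decay as the inverse sixth power of the frequency. The addition formulas then give, for large $n$,
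$$\mathcal E(u,v)=\sum_{j\ge1}w_j(u)z_j(v),\qquad |w_j(u)|\le\vartheta_1(u)j^{-3},\quad|z_j(v)|\le\vartheta_2(v)j^{-3}. \tag{C.7}$$
Here $\vartheta_r=n^{-1/2}\lambda^{-2}$ on $I_r$, and $\vartheta_r=\lambda^{-2}$ elsewhere. The indicators of the pieces are absorbed into $w_j$ and $z_j$.

*Step 2: correct the defect by oscillations.* We add rapid oscillations whose products supply the missing terms, an idea that goes back to Nash (1954). Put
$$\Gamma_j(y)=e^{-y^2}\cos(j\lambda y),\qquad \Theta_j(y)=-\sqrt{8/\pi}\;e^{-y^2}\frac{\sin(j\lambda y)}{j\lambda},$$
$$\tilde f_u=f_u+\sum_jw_j(u)\Gamma_j',\qquad \tilde g_v=g_v+\sum_jz_j(v)\Theta_j'.$$
The added terms have integral zero. Since the scores are bounded, their ratios to the original normal densities are at most $C\lambda\vartheta_r$. Thus $\tilde f_u$ and $\tilde g_v$ are probability densities for large $n$. On the labelled supports, their chi-squared divergences from the original laws are $O(n^{-1}\lambda^{-2})$.

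For a smooth rapidly decreasing $\Gamma$, we have $B(\Gamma',g)=-\int\Gamma(-y)g(y)\,dy$. It follows that, uniformly in $j,l,u,v$,
$$|B(\Gamma_j',\Theta_l')-\mathbf 1\{j=l\}|+|B(\Gamma_j',g_v)|+|B(f_u,\Theta_l')|\le Ce^{-c\lambda^2}. \tag{C.8}$$
Indeed, the only nonoscillating part of the first integral occurs when $j=l$, and equals $\frac12\sqrt{8/\pi}\int e^{-2y^2}dy=1$. Every other part is a bounded multiple of a Fourier transform at a frequency of modulus at least $\lambda$. The functions transformed are $e^{-2y^2}$, $ye^{-2y^2}$, $e^{-y^2}g_v(y)$ and $e^{-y^2}f_u(y)$. Their transforms have uniform Gaussian decay, in the last two cases by Lemma B.3.

By (C.7) and (C.8), $B(\tilde f_u,\tilde g_v)-\tilde m(u+v)$ is a countable sum of products of a function of $u$ and a function of $v$. Since $\sum_jj^{-3/2}<\infty$, the square roots of their supremum norms sum to $O(e^{-c\lambda^2})$.

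*Step 3: exact repair and testing.* Apply Lemma B.4 with $y_0=n$ and $p=O(e^{-c\lambda^2})$. The resulting law satisfies (2.1) exactly, with link $\frac12+(1-p)^2(\tilde m-\frac12)$. This link converges in $C^1$ to $m(s)=\Phi(s/\sqrt2)$. For large $n$, it is therefore increasing with values in $(0,1)$ on a neighbourhood of the bounded score domain. Extend it to a nondecreasing $C^\infty$ function from $\mathbb R$ to $[0,1]$.

The alternative thus belongs to the class on which $\mathrm{CI}'$ is valid. Its covariate laws are unchanged. The total variation distance between the two distributions of the entire dataset is
$$O(\lambda^{-1}+np+ne^{-cn^2})=o(1).$$

We have $\chi\psi\ge-\eta$ everywhere, and the interval $[b+D-\tau,b+D]$ has positive target probability. By (F1), the two targets differ by at least
$$c\,\eta\exp\left\{k\,\omega\Big(\frac{D-2\tau}{\ell_*+2\tau}\Big)\right\}-\eta-Cp .$$
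For sufficiently small $\tau$, this eventually exceeds $r_n\{\omega(D/\ell_*)-\delta\}$. Under the normal model, $\mathrm{CI}'$ contains both targets with probability at least $1-2\alpha-o(1)$. The claim follows. ∎

**Proof of Corollary 4.4.** By Theorem 4.1 and a union bound, all group intervals cover simultaneously with probability at least $1-\alpha$. On that event, their weighted sum contains $\Delta_{\mathrm W}$. ∎
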